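# On the Exact Cost of Adversarially Corrupted Subgradients under the Acute Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the acute angle condition with angle $\phi$, the normalized subgradient method is known to tolerate random corruption with probability below $1/(1+\sec\phi)$. We determine what the best method can tolerate when the adversary also chooses the corruption times. In dimension $d$, the answer is governed by the integer $k=1+\min\{d,\lfloor\sec\phi\rfloor\}$.

For costs with a unique minimizer on a compact convex set, and any fixed $\gamma>0$, we give a method that, under $K$ corruptions, keeps all but $(k+\gamma)K+O(\log(1/\varepsilon))$ of its iterates within $\varepsilon$ of the minimizer. The constants are independent of $d$, and no method has a coefficient below $k$. The breakdown point for the total fraction of corrupted answers is exactly $1/(k+1)$. If the fraction is bounded by $p$ at all times, up to a constant number of extra corruptions, linear convergence is possible for $p<1/k$. For deterministic methods and non-integer $\sec\phi$, it is impossible for $p\ge 1/k$. The results count oracle calls, and the method is not computationally efficient.

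## I. INTRODUCTION

A first-order method that receives its subgradients over an unreliable link must spend correct answers to undo false ones. The number of iterations lost per false answer determines how much corruption it can survive.

Turan, Uribe, Wai and Alizadeh [1] studied this balance for the normalized subgradient method (NSM) under the acute angle condition. A false step can lose a full step length, while a correct step is only guaranteed to gain about $\cos\phi$ times as much. They proved convergence, with mean squared error $O(\log T/T)$, when answers are corrupted independently with probability

$$p<\frac{\cos\phi}{1+\cos\phi}=\frac1{1+\sec\phi}.$$

They also gave an example in which NSM fails above this value.

This paper asks how much of that threshold belongs to the problem and how much to the method. Independent corruptions of a repeatable answer can be removed by voting, so we let the adversary choose when to corrupt. Then $\sec\phi$ is replaced by its integer part. Put

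$$k=1+\min\{d,\lfloor \sec\phi\rfloor\}.\tag{1}$$

For costs with a unique minimizer, accessed through subgradients only, we prove the following.

- The optimal number of inaccurate iterates per corruption is $k$.
- If only the total number of corruptions is bounded, the breakdown point is $1/(k+1)$. Below it, the error can be made exponentially small in the number of queries. Above it, the error is a constant.
- If the corrupted fraction is bounded by $p$ at all times, up to a constant number of extra corruptions, linear convergence is possible for $p<1/k$. For $p\ge1/k$ and non-integer $\sec\phi$, deterministic methods converge at best polynomially.

For example, the threshold of [1] decreases from $1/2$ to $1/3$ as $\phi$ grows from $0$ to $60^\circ$. The threshold for linear convergence stays at $1/2$ for all $\phi<60^\circ$ and, when $d\ge2$, drops to $1/3$ just beyond.

We also treat convex $1$-Lipschitz costs on the unit ball, with no angle condition. For a corrupted fraction $0<p<1/2$ and large enough $d$, the optimal limiting error of the best uncorrupted iterate of a deterministic method is exactly $1/(\lceil1/p\rceil-1)$.

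**Related Work:** Three lines of research are closest to ours.

1. *Subgradient methods with corrupted feedback:* The acute angle condition and geometrically decreasing steps go back to Shor [2] and Goffin [3]. The model of [1] is extended to distributed problems in [4]. Van Erven et al. [5] find the order of the regret on uncorrupted rounds in online convex optimization with outliers. Gösgens and Van Parys [6] study subgradient errors of bounded total size.

2. *Searching and learning with lies:* Weighting candidates by the number of answers they contradict is classical [7]. For $k=2$, our thresholds $1/2$ and $1/3$ are those of searching with a liar [8], [9]. Our algorithm borrows the branching copies of a mistake-bounded learner from [10], and weights that can be partly switched off from [11].

3. *Centerpoints:* Rado's theorem [12] accounts for the term $d$ in (1). Erickson, Hurtado and Morin [13] replace halfspaces by cones, with tight bounds in the plane and partial results in higher dimensions. The optimality condition of the geometric median, as used by Minsker [14], gives the dimension-free fraction $1/(1+\sec\phi)$. Closely related questions concern $\beta$-plurality points [15], [16] and centerpoints without dimension [17]. The cone centerpoint statement that we need is a tool here, and we prove it in full.

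To our knowledge, the optimal corruption thresholds under the acute angle condition have not been determined before.

**Paper Organization:** Section II describes the model and the extremal example. Section III gives the algorithm and the upper bounds. Section IV proves the matching lower bounds, and Section V concludes.

**Notations.** The norm is Euclidean, logarithms are natural, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\operatorname{dir}(y)=y/\|y\|$, with $\operatorname{dir}(0)=0$.

## II. PROBLEM SETUP

We minimize $f:\mathbb R^d\to\mathbb R$ over a compact convex set $\mathcal X$ of diameter $R$. In round $t$, a method queries an iterate $x_t\in\mathcal X$ and receives a vector $h_t$. It sees no function values. The round is *corrupted* if $h_t\notin\partial f(x_t)$, where $\partial f=\{\nabla f\}$ for differentiable nonconvex $f$. An adversary who knows $f$, the method and the history chooses $h_t$ after seeing $x_t$. Let $K_t$ be the number of corrupted rounds among the first $t$.

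**Definition 1.** Let $0\le\phi<\pi/2$ and $c=\cos\phi$. The class $\mathcal F_\phi$ consists of the functions that have a unique minimizer $x^\star$ on $\mathcal X$, have no zero subgradient elsewhere on $\mathcal X$, and satisfy the **acute angle** condition

$$\langle g,x-x^\star\rangle\ge c\,\|g\|\,\|x-x^\star\|\qquad(x\in\mathcal X,\ g\in\partial f(x)).$$

This includes the convex and weakly pseudo-convex costs of [1] whenever their minimizer is unique. The method knows $\mathcal X$ and $\phi$.

**Definition 2.** The adversary has **total budget** $K$ if $K_t\le K$ for all $t$. It has **running budget** $(p,C)$ if $K_t\le pt+C$ for all $t$.

Independent corruptions with a fixed probability below $p$ obey the running budget with probability tending to one as $C\to\infty$.

Set $u_t=-\operatorname{dir}(h_t)$, or let $u_t$ be any unit vector if $h_t=0$. Round $t$ is *consistent* with $\zeta\in\mathcal X$ if

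$$\langle u_t,\zeta-x_t\rangle\ge c\,\|\zeta-x_t\|.\tag{2}$$

Let $K_t(\zeta)$ count the rounds up to $t$ that are not consistent with $\zeta$. For $f\in\mathcal F_\phi$ we have $K_t(x^\star)\le K_t$.

**A toy example:** Let $v_1,\dots,v_k$ be unit vectors with pairwise inner products $-1/(k-1)$. Let $\mathcal X$ be the ball of radius $2$ in their $(k-1)$-dimensional span, and put

$$\Gamma(x)=\max_i\langle v_i,x\rangle .$$

In this span, $\{\Gamma\le1\}$ is the simplex with vertices $-(k-1)v_i$. Hence $\Gamma(x)\ge\|x\|/(k-1)\ge c\|x\|$ there. The convex functions $f_0=\Gamma$ and $f_j=\Gamma(\cdot-v_j)$ therefore belong to $\mathcal F_\phi$.

Suppose that the index $i$ attains the maximum in $\Gamma(y)$. For every $j\ne i$ and $\rho>0$,

$$\Gamma(y-\rho v_j)=\langle v_i,y-\rho v_j\rangle=\Gamma(y)+\frac{\rho}{k-1}.\tag{3}$$

Thus every query has an answer $v_i$ that is correct for $f_0$ and for all $f_j$ with $j\neq i$. A method may need $k$ queries to contradict each of $f_1,\dots,f_k$ once. We will show that no instance is worse, even when $\sec\phi$ is almost $k$.

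## III. ROBUSTNESS ANALYSIS

The algorithm keeps a weighted population of subgradient runs. It queries a point at which every possible answer either corrects or contradicts at least a $1/k$ share of them. Such a point exists because of the following auxiliary result.

**Theorem 1.** *Let $k$ be any positive integer. Let $\xi_1,\dots,\xi_n$ and $b_1,\dots,b_m$ be Euclidean vectors with $\|b_j\|\le1$ and $\langle\sum_i\xi_i,b_j\rangle\ge1$ for all $j$. Suppose that a probability vector $\nu$ satisfies $\nu\{j:\langle\xi_i,b_j\rangle>0\}<1/k$ for every $i$. Then $\sum_i\|\xi_i\|\ge k+1$.*

*Proof.* Call a family $B_1,\dots,B_m\subseteq\{1,\dots,n\}$ *thin* if some probability vector $\nu$ has $\nu\{j:i\in B_j\}<1/k$ for all $i$. Call $(\xi_i)$ *feasible* for the family if

$$\operatorname{dist}\Big(\sum_i\xi_i,\ \operatorname{cone}\{\xi_i:i\notin B_j\}\Big)\ge1\quad\text{for all }j.$$

Under the hypotheses, the sets $B_j=\{i:\langle\xi_i,b_j\rangle>0\}$ form a thin family for which $(\xi_i)$ is feasible.

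Feasibility implies $\sum_{i\in B_j}\|\xi_i\|\ge1$. Averaging over $\nu$ shows that the *cost* $\tau=\sum_i\|\xi_i\|$ exceeds $k$. Suppose that some thin family has a feasible configuration of cost below $k+1$, and take one with $n$ minimal. We will find a configuration whose cost is an integer in $(k,k+1)$.

*Step 1: An extremal configuration.* Maximize $\sum_j\mu_j$ subject to $\mu\ge0$ and $\sum_{j:i\in B_j}\mu_j\le1$ for all $i$. This polytope is bounded because each $B_j$ is nonempty. The maximum exceeds $k$ and is attained at a vertex, which has at most $n$ nonzero entries. After discarding the other sets, the family is still thin and $m\le n$.

In terms of the Gram matrix $H$ of $(\xi_i)$, the cost is $\sum_i\sqrt{H_{ii}}$, and the constraints are

$$F_j(H):=\min\{r^\top Hr:\ r_i\le1\text{ for all }i,\ r_i=1\text{ for }i\in B_j\}\ge1 .$$

The feasible positive semidefinite matrices form a closed set on which the cost has bounded sublevel sets. Fix a configuration of minimum cost.

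Its vectors are linearly independent. Indeed, a zero vector could be deleted, contradicting the minimality of $n$. Given a nontrivial relation $\sum_i\mu_i\xi_i=0$, choose its sign so that $\sum_i\mu_i\|\xi_i\|\ge0$, and scale it so that $\max_i\mu_i=1$. Replacing $\xi_i$ by $(1-\mu_i)\xi_i$ preserves feasibility, does not increase the cost, and creates a zero vector.

*Step 2: First-order conditions.* Since $H\succ0$, the minimizer $r_j$ in $F_j(H)$ is unique. By Danskin's theorem, $F_j$ is continuously differentiable near $H$, with gradient $r_jr_j^\top$ at $H$. Every $F_j$ has positive derivative in the direction $H$, so the Karush–Kuhn–Tucker conditions hold. With $w_i=\|\xi_i\|$, they read

$$\operatorname{diag}(1/w_i)=\sum_js_jr_jr_j^\top,\qquad s_j\ge0,\qquad s_j(F_j(H)-1)=0 .$$

The left side has rank $n$, and $m\le n$. Hence $m=n$, all $s_j>0$, and all $F_j(H)=1$. Writing $Q_{ij}=(r_j)_i$, we also see that the matrix $(\sqrt{w_is_j}\,Q_{ij})$ is orthogonal.

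Put $a_i=\xi_i/w_i$ and redefine $b_j=\sum_iQ_{ij}\xi_i$. These are unit vectors, and orthogonality gives

$$b_j=\sum_iw_iQ_{ij}a_i,\qquad a_i=\sum_js_jQ_{ij}b_j.\tag{4}$$

Let $N_{ij}=\langle a_i,b_j\rangle$. The optimality conditions for $r_j$ give

$$N_{ij}\le0\quad(i\notin B_j),\qquad Q_{ij}N_{ij}=N_{ij}\quad(\text{all }i,j).\tag{5}$$

Taking inner products of the two identities in (4) with $b_j$ and $a_i$, respectively, yields

$$\sum_iw_iN_{ij}=1,\qquad \sum_js_jN_{ij}=1.\tag{6}$$

Form a bipartite graph by joining $i$ to $j$ when $Q_{ij}\ne0$. By (4), the $a_i$ and the $b_j$ of a connected component are two bases of the same subspace. By (5), the subspaces of different components are orthogonal. We will show that each component has cost $1$ or $2$.

Fix a component, with subspace $V$ and cost $\tau'$, and restrict all sums to it. On $V$, define

$$S=\sum_iw_ia_ia_i^\top=\sum_js_jb_jb_j^\top\succ0 .$$

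The two sums agree by orthogonality. The vectors $\sqrt{w_i}S^{-1/2}a_i$ form an orthonormal basis of $V$, and so do the vectors $\sqrt{s_j}S^{-1/2}b_j$. Therefore

$$\langle a_i,S^{-1}a_{i'}\rangle=\frac{\delta_{ii'}}{w_i},\qquad\langle b_j,S^{-1}b_{j'}\rangle=\frac{\delta_{jj'}}{s_j},\qquad\langle a_i,S^{-1}b_j\rangle=Q_{ij}.\tag{7}$$

Let $e=\sum_iw_ia_i$ and $e'=\sum_js_jb_j$. By (6), $Se=e'$ and $Se'=e$. Thus $(S+I)(e-e')=0$, so $e=e'$ and

$$Se=e,\qquad\langle e,a_i\rangle=\langle e,b_j\rangle=1,\qquad\|e\|^2=\operatorname{tr}S=\tau'.$$

*Step 3: The spectrum of $S$.* For $x\in V$, put $\alpha_i=\langle x,a_i\rangle$, $\beta_j=\langle x,b_j\rangle$, and

$$P_\pm=\sum_iw_i\alpha_ia_ia_i^\top\pm\sum_js_j\beta_jb_jb_j^\top .$$

By (7) and (5), $\langle S^{-1}a_i,P_\pm a_i\rangle=\alpha_i\pm\sum_js_j\beta_jN_{ij}$. This and the same calculation for $b_j$ give

$$\langle S^{-1}a_i,P_\pm a_i\rangle=\langle a_i,(I\pm S)x\rangle,\qquad\langle S^{-1}b_j,P_\pm b_j\rangle=\pm\langle b_j,(I\pm S)x\rangle.\tag{8}$$

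Summing with coefficients $w_i\alpha_i$ and $\pm s_j\beta_j$, we get

$$\operatorname{tr}(P_\pm S^{-1}P_\pm)=2\langle Sx,(I\pm S)x\rangle.\tag{9}$$

The left side is nonnegative, so all eigenvalues of $S$ lie in $(0,1]$. If $Sx=x$, then $P_-=0$, and

$$0=\langle S^{-1}a_i,P_-S^{-1}b_j\rangle=Q_{ij}(\alpha_i-\beta_j).$$

By connectivity, all $\alpha_i$ are equal, so $x$ is a multiple of $e$. Thus the eigenvalue $1$ is simple.

Let $\sigma$ be the smallest eigenvalue. If $\sigma=1$, then $\dim V=1$ and $\tau'=1$. Assume from now on that $\sigma<1$.

*Step 4: A second-order variation.* Let $x$ be a unit eigenvector for $\sigma$, let $P=P_+$, and put

$$X=\frac{S^{-1}P+PS^{-1}}{2(1+\sigma)} .$$

By (8), $\langle a_i,Xa_i\rangle=\alpha_i$ and $\langle b_j,Xb_j\rangle=\beta_j$. The vectors $a_i(t)=\exp(tX)a_i$ and $b_j(t)=\exp(-tX)b_j$ still have inner products $N_{ij}$, and

$$\begin{aligned}\|a_i(t)\|&=1+t\alpha_i+t^2\big(\|Xa_i\|^2-\alpha_i^2/2\big)+O(t^3),\\ \|b_j(t)\|&=1-t\beta_j+t^2\big(\|Xb_j\|^2-\beta_j^2/2\big)+O(t^3).\end{aligned}$$

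The matrix $N$ is invertible, so we can define $w(t)$ by $\sum_iw_i(t)N_{ij}=\|b_j(t)\|$. For small $t$ these weights are positive. The vectors $w_i(t)a_i(t)$, together with the unchanged vectors of the other components, are feasible. To see this, note that $\operatorname{dir}(b_j(t))$ has inner product $1$ with their sum, and a nonpositive inner product with each vector indexed outside $B_j$. The same holds for the $b_j$ of the other components.

By (6), $\sum_iw_i(t)=\sum_js_j\|b_j(t)\|$. Since $\sum_iw_i\alpha_iN_{ij}=\sigma\beta_j$, we have $w_i'(0)=-w_i\alpha_i/\sigma$. Also $\sum_iw_i\alpha_i=\sum_js_j\beta_j$ and $\sum_iw_i\alpha_i^2=\sum_js_j\beta_j^2=\sigma$. The new cost of the component is therefore

$$\sum_js_j\|b_j(t)\|+\sum_iw_i(t)\big(\|a_i(t)\|-1\big)=\tau'+t^2\big(2\operatorname{tr}(XSX)-1-\sigma\big)+O(t^3).$$

Minimality forces $2\operatorname{tr}(XSX)\ge1+\sigma$.

Now work in an orthonormal eigenbasis of $S$, with eigenvalues $\sigma_l\in[\sigma,1]$. We have

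$$\frac{(\sigma_l+\sigma_{l'})^2}{\sigma_l\sigma_{l'}}\le\frac{(1+\sigma)^2}{\sigma},$$

with equality only if $\{\sigma_l,\sigma_{l'}\}=\{\sigma,1\}$. Together with (9), this gives

$$2\operatorname{tr}(XSX)=\sum_{l,l'}P_{ll'}^2\,\frac{\sigma_l+\sigma_{l'}}{2\sigma_l\sigma_{l'}}\cdot\frac{(\sigma_l+\sigma_{l'})^2}{2(1+\sigma)^2\sigma_l\sigma_{l'}}\le\frac{\operatorname{tr}(PS^{-1}P)}{2\sigma}=1+\sigma .$$

So equality holds, and $P_{ll'}=0$ unless $\{\sigma_l,\sigma_{l'}\}=\{\sigma,1\}$. Since the eigenvalue $1$ is simple and $Pe=2\sigma x$,

$$P=\frac{2\sigma}{\tau'}(ex^\top+xe^\top),\qquad\operatorname{tr}(PS^{-1}P)=\frac{4\sigma(1+\sigma)}{\tau'} .$$

Comparison with (9) gives $\tau'=2$. The total cost is thus an integer, which is the desired contradiction. ∎

Given $c_0\ge0$, say that a point $x$ and a unit vector $u$ **miss** $z$ if

$$\langle u,z-x\rangle\le c_0\|z-x\|.$$

**Lemma 1.** *Let $k\ge2$ be an integer, and suppose that either $c_0=1/k$, or $c_0=0$ and $k=d+1$. Let $z_j:\mathcal X\to\mathcal X$ and $\omega_j:\mathcal X\to[0,\infty)$ be finitely many continuous maps. There is $x\in\mathcal X$ such that, for every unit vector $u$,*

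$$\sum_{j:\ (x,u)\text{ misses }z_j(x)}\omega_j(x)\ \ge\ \frac1k\sum_j\omega_j(x).\tag{10}$$

*Proof.* Suppose that every $x$ has a violating $u$. The same $u$ violates (10) near $x$, because an index that is not missed at $x$ is not missed nearby. A finite partition of unity gives a continuous field $\bar u(x)$ that is a convex combination of violating vectors at each $x$.

By Brouwer's theorem, $x\mapsto\Pi_{\mathcal X}(x+\bar u(x))$ has a fixed point $x$. There, write $\bar u=\sum_i\lambda_iu_i$ with each $u_i$ violating. Put $y_j=\operatorname{dir}(z_j(x)-x)$, and let $\nu$ be proportional to $\omega(x)$, which is nonzero since (10) fails. Then

$$\langle\bar u,y_j\rangle\le0\ \text{ for all }j,\qquad\nu\{j:\langle u_i,y_j\rangle\le c_0\}<1/k\ \text{ for all }i.$$

If $c_0=0$ and $k=d+1$, Carathéodory's theorem lets us use at most $k$ vectors $u_i$. By the union bound, some $y_j$ has positive inner product with all of them, a contradiction.

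If $c_0=1/k$, let $\chi$ be the smallest of the numbers $\langle u_i,y_j\rangle$ that exceed $1/k$. In $\mathbb R^{d+1}$, put

$$\xi_i=\lambda_i\frac{\sqrt{1+\chi}}{\chi}\,(u_i,\sqrt\chi),\qquad b_j=\frac{(-y_j,\sqrt\chi)}{\sqrt{1+\chi}} .$$

Then $\langle\xi_i,b_j\rangle=\lambda_i(1-\langle u_i,y_j\rangle/\chi)$, so the hypotheses of Theorem 1 hold. But $\sum_i\|\xi_i\|=1+1/\chi<k+1$. ∎

We return to $k$ as defined in (1). Take $c_0=0$ if $k=d+1$, and $c_0=1/k$ otherwise. Then

$$\Delta:=c-c_0\ \ge\ \cos\phi-\frac{1}{1+\lfloor\sec\phi\rfloor}>0,$$

and this lower bound does not depend on $d$. For $\varepsilon\in(0,R]$ and $\eta\in(0,1/(2k)]$, set

$$\delta=\frac\Delta4,\qquad r_\ell=R(1-\delta^2)^{\ell/2},\qquad L=\Big\lceil\frac{32}{\Delta^2}\log\frac{16R}{\Delta\varepsilon}\Big\rceil,\qquad\mu=(k-1)\eta+\eta^2 .$$

Note that $r_L\le\Delta\varepsilon/16$. A *particle* has a position $z\in\mathcal X$, a level $\ell\le L$ and a weight $w$. Its *activity* at $x$ is

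$$\psi(x)=\begin{cases}1,&\ell<L,\\ \min\{1,\max\{0,\,4\|z-x\|/\varepsilon-1\}\},&\ell=L.\end{cases}$$

> **Algorithm 1: Branching Normalized Subgradient Method**
>
> Start with one particle in $\mathcal X$, of level $0$ and weight $1$. For $t=1,2,\dots$:
>
> 1. Choose $x_t$ by Lemma 1, using the particle positions and the weights $w\psi(x)$. Query $x_t$ and form $u_t$.
> 2. For each particle missed by $(x_t,u_t)$ with $\ell<L$, create a child of level $\ell+1$ and weight $\eta^2w$ at
> $$\Pi_{\mathcal X}(z+\delta r_\ell v),\qquad v=\tfrac12\Big(u_t-\tfrac{c+c_0}{2}\operatorname{dir}(z-x_t)\Big).$$
> 3. Multiply the weight of each old particle by $1-\mu\psi(x_t)$ if it was missed, and by $1+\eta\psi(x_t)$ otherwise.

The algorithm needs neither the horizon nor the number of corruptions. Our main result bounds the number of its inaccurate iterates.

**Theorem 2.** *Let $\kappa=k+2k^2\eta$ and $A=3L\eta^{-1}\log(1/\eta)$. For every sequence of answers, every $\zeta\in\mathcal X$ and every $T$, Algorithm 1 satisfies*

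$$\#\{t\le T:\|x_t-\zeta\|>\varepsilon\}\ \le\ \kappa K_T(\zeta)+A.\tag{11}$$

*In particular, for $f\in\mathcal F_\phi$, at most $\kappa K_T+A$ of the first $T$ iterates are farther than $\varepsilon$ from $x^\star$.*

*Proof.* In one round, the total weight changes by at most

$$\eta\Big(\sum_{\text{not missed}}w\psi(x_t)-(k-1)\sum_{\text{missed}}w\psi(x_t)\Big),$$

which is nonpositive by (10). So every particle always has weight at most $1$.

We track one particle, starting with the initial one. When it has level below $L$ and is missed in a round consistent with $\zeta$, we switch to its new child. We claim that the tracked particle always satisfies $\|z-\zeta\|\le r_\ell$. At a switch, (2) and the definition of a miss give

$$\langle v,\zeta-x_t\rangle\ge\delta\|\zeta-x_t\|,\qquad\langle v,x_t-z\rangle\ge\delta\|x_t-z\|.$$

Adding them yields $\langle v,\zeta-z\rangle\ge\delta\rho$, where $\rho=\|\zeta-z\|\le r_\ell$. Since $\|v\|\le1$, the squared distance from the child to $\zeta$ is at most

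$$\rho^2-2\delta^2r_\ell\rho+\delta^2r_\ell^2\ \le\ \max\{\delta^2,1-\delta^2\}\,r_\ell^2=r_{\ell+1}^2,$$

by convexity in $\rho$. This proves the claim.

Suppose that the tracked particle has level $L$, the round is consistent, and $\psi(x_t)>0$. Then $\|z-x_t\|>\varepsilon/4$, so

$$\langle u_t,z-x_t\rangle\ge c\|z-x_t\|-2r_L>c_0\|z-x_t\|.$$

The particle is therefore not missed. Moreover, $\psi(x_t)=1$ whenever $\|x_t-\zeta\|>\varepsilon$.

It follows that the tracked weight is multiplied by:

- $\eta^2$ at each of at most $L$ switches;
- at least $1-\mu$ in each inconsistent round;
- at least $1$ in every other round, and exactly $1+\eta$ if in addition $\|x_t-\zeta\|>\varepsilon$.

Writing $M$ for the left side of (11), we obtain

$$\big(M-K_T(\zeta)-L\big)\log(1+\eta)\le K_T(\zeta)\log\frac1{1-\mu}+2L\log\frac1\eta.\tag{12}$$

Since $\mu\le k\eta\le1/2$, we have $\log\frac1{1-\mu}\le\mu+\mu^2\le(k-1)\eta+(1+k^2)\eta^2$. Also $1/\log(1+\eta)\le1/\eta+1/2$. Hence the coefficient of $K_T(\zeta)$ in the resulting bound on $M$ is at most

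$$1+\big(k-1+(1+k^2)\eta\big)(1+\eta/2)\le\kappa .$$

The remaining term is at most $L+L(2/\eta+1)\log(1/\eta)\le A$. ∎

For convex costs, the coefficient $\kappa$ does not require a unique minimizer.

**Corollary 1.** *Consider convex costs that satisfy the acute angle condition with $x^\star$ replaced by the minimizer $x^\star(x)$ nearest to $x$. There is a method with at most $\kappa K_T+A'$ of its first $T$ iterates farther than $\varepsilon$ from the set of minimizers. Here $A'$ depends on $\mathcal X$, $\phi$, $\varepsilon$ and $\eta$, and may grow with $d$.*

*Proof.* The map $x^\star(\cdot)$ is a projection onto a convex set, so it is $1$-Lipschitz. By the Arzelà–Ascoli theorem, the $1$-Lipschitz self-maps of $\mathcal X$ have a finite $\Delta\varepsilon/16$-net $z_1,\dots,z_J$ in the uniform norm. Start Algorithm 1 with $J$ particles of level $L$, weight $1/J$ and positions $z_j(x)$, as Lemma 1 permits. Track the one closest to $x^\star(\cdot)$. Then (12) holds without switches, with $K_T$ in place of $K_T(\zeta)$ and $\log J$ as its last term. So we can take $A'=2\eta^{-1}\log J$. ∎

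Theorem 2 does not say which iterates are accurate. When the budget is known, further queries identify an accurate point.

**Theorem 3.** *For $f\in\mathcal F_\phi$ and $\varepsilon\in(0,R]$, a deterministic method can output a point within $\varepsilon$ of $x^\star$ with the following numbers of queries.*

*(a) Under a known total budget $K$, for any $\gamma>0$: at most $(k+1+\gamma)K+O(\log(2R/\varepsilon))$.*

*(b) Under a known running budget $(p,C)$ with $p<1/k$: at most $O(C+\log(2R/\varepsilon))$.*

*The implied constants depend only on $(\phi,\gamma)$ and $(\phi,p)$, respectively.*

*Proof.* Run Algorithm 1 with accuracy $\varepsilon'=c\varepsilon/20$ for $T_1$ rounds. By (11), the number of these iterates within $\varepsilon'$ of $\zeta$ satisfies

$$n(\zeta)\ge T_1-\kappa K_{T_1}(\zeta)-A.\tag{13}$$

Call $\zeta$ *alive* as long as its counts $K_t(\zeta)$ have obeyed the budget. The minimizer is always alive.

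Partition the points alive at time $T_1$ into cells as follows. Choose a remaining point $\zeta_i$ with the smallest $K_{T_1}(\zeta_i)$, remove all remaining points within $2\varepsilon'$ of it as one cell, and repeat. The centers are more than $2\varepsilon'$ apart. Hence there are finitely many, and $\sum_in(\zeta_i)\le T_1$.

While two alive points are more than $\varepsilon$ apart, query their midpoint $x$. Whatever the direction $u$ received, one of them, say $\zeta$, has $\langle u,\zeta-x\rangle\le0$. Every $\zeta'$ in its cell is within $c\varepsilon/5$ of $\zeta$, so

$$\langle u,\zeta'-x\rangle\le c\varepsilon/5<c\|\zeta'-x\|.$$

The round is thus inconsistent with that entire cell, and we say that the cell *loses*. When no such pair remains, output any alive point.

(a) Choose $\eta$ with $\kappa\le k+\gamma$, and let $T_1=\lceil\kappa(K+1)+A\rceil$. Cell $i$ can lose at most $K+1-K_{T_1}(\zeta_i)$ times. By (13), this is at most $n(\zeta_i)/\kappa$. The total number of queries is therefore at most $(1+1/\kappa)T_1$, as required.

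(b) Choose $\eta$ with $\kappa p<1$, and let $T_1=\lceil2(\kappa C+A)/(1-\kappa p)\rceil$. By (13), there are at most $2/(1-\kappa p)$ cells. Repeat each midpoint query until one of its two cells has no alive point. If the repetition starts after round $t$ and both cells survive round $t'$, then $t'-t\le2(pt'+C)$. Since $p<1/2$, it ends by round $1+(t+2C)/(1-2p)$. Each repetition eliminates a cell, so the total is $O(T_1+C)$. ∎

The same construction applies without an angle condition. In that case a positive error remains.

**Theorem 4.** *Let $\mathcal X$ be the unit ball, let $f$ be convex and $1$-Lipschitz, and let $0<p<1/2$. Put $q=\lceil1/p\rceil-1$. For every $T$, there is a deterministic method such that, whenever $K_T\le pT$,*

$$\min_{t\le T\text{ uncorrupted}}f(x_t)-\min_{\mathcal X}f\ \le\ \frac1q+\frac{C_p}{\sqrt T},$$

*where $C_p$ depends only on $p$.*

*Proof.* Use particles of activity $1$ with no limit on their level, starting from the origin. Let $\tilde x$ be the point given by Lemma 1 with $(k,c_0)=(q,1/q)$, and query $x=(1-q^{-2})\tilde x$.

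Suppose that a unit vector $u$ and a particle $z$ satisfy $\langle u,z-x\rangle>1/q$. Put $D=\|qu-\tilde x\|>0$ and $u'=\operatorname{dir}(qu-\tilde x)$. Then

$$\|z-qu\|^2<q^2-1-2q\langle u,x\rangle\le(1-q^{-2})D^2 .$$

Expanding the left side around $\tilde x$ gives

$$2D\langle u',z-\tilde x\rangle>\|z-\tilde x\|^2+D^2/q^2\ge2D\|z-\tilde x\|/q.$$

So $(\tilde x,u')$ does not miss $z$. By Lemma 1, the particles with $\langle u,z-x\rangle\le1/q$ carry at least a $1/q$ share of the weight.

With $u=u_t$, treat the latter particles as missed, and place their children at $\Pi_{\mathcal X}(z+\delta u_t)$ for a fixed $\delta>0$. Update the weights as in Algorithm 1, with $q$ in place of $k$. The total weight again never increases.

Fix a minimizer $x^\star$, and suppose that every uncorrupted round has gap above $1/q+\delta$. By convexity, $\langle u_t,x^\star-x_t\rangle>1/q+\delta$ in these rounds. A missed particle then has $\langle u_t,x^\star-z\rangle>\delta$, so passing to its child lowers the squared distance to $x^\star$ by at least $\delta^2$. The tracked particle therefore switches at most $\delta^{-2}$ times. The calculation in (12) gives

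$$T\le(q+2q^2\eta)\,pT+3\delta^{-2}\eta^{-1}\log(1/\eta).$$

Since $qp<1$, this is false for a small enough $\eta$ and $\delta=C_p/\sqrt T$ with $C_p$ large enough. ∎

## IV. TIGHTNESS OF THE THRESHOLDS

All lower bounds use convex piecewise linear costs, and they allow the method to use the magnitudes of the answers.

### A. Costs with an Acute Angle

**Theorem 5.** *Let $\mathcal X$ be the ball of the toy example, and consider the convex members of $\mathcal F_\phi$.*

*(a) Let $M_T$ count the iterates up to $T$ that are farther than $\varepsilon<R/8$ from $x^\star$. If a possibly randomized method guarantees $\mathbb EM_T\le\kappa'\,\mathbb EK_T+A'$ for all $T$, then $\kappa'\ge k$.*

*(b) Under total budget $K$, every possibly randomized method with $T\le(k+1)K$ queries has, on some instance, error at least $R/8$ with probability at least $1/(k+1)$.*

*(c) Suppose that $\sec\phi>k-1$, which holds whenever $\sec\phi$ is not an integer. Under running budget $(p,C)$ with $p\ge1/k$ and $C\ge2$, every deterministic method with $T\ge1$ queries has worst-case error at least $c_1RT^{-c_2}$. The constants $c_1,c_2>0$ depend only on $\phi$ and $k$.*

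*Proof.* Here $R=4$, and the minimizers of $f_0,\dots,f_k$ are pairwise at distance at least $1$. The *standard answer* at $x$ is a vector $v_i$ attaining $\Gamma(x)$. By (3), it is correct for each of these functions except possibly $f_i$.

(a) Always give the standard answer. Each iterate is within $\varepsilon$ of at most one of the $k+1$ minimizers, and each answer is false for at most one function. Summing the guarantees gives $kT\le\max\{\kappa',0\}T+(k+1)A'$ for all $T$.

(b) Give standard answers, unless doing so would make every $v_i$ appear more than $K$ times. At the first such round, let $v_j$ be the vector that has appeared only $K$ times, and answer correctly for $f_j$ from then on. At least $kK$ rounds precede this switch, so at most $K$ remain.

With or without a switch, the transcript has at most $K$ errors for $f_0$ and for some other $f_j$. The output is at distance at least $1/2$ from one of their minimizers. Hence, for some fixed $j\in\{0,\dots,k\}$, with probability at least $1/(k+1)$ the transcript is within budget for $f_j$ and the error for $f_j$ is at least $1/2$. An adversary for this $f_j$ follows the strategy above, and becomes truthful if it would otherwise exceed the budget.

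(c) We nest the toy example. Put $m=k-1$ and choose $\theta\in(0,1/(8m)]$ with

$$\frac{1-4m\theta}{m(1+4\theta)}\ge c.$$

Let $n=T+2$. For a word $j_1\cdots j_n$ over $\{1,\dots,k\}$, set $z_0=0$, $\lambda_1=1$, and

$$z_\ell=z_{\ell-1}+\theta^{\ell-1}v_{j_\ell},\qquad\rho_\ell=\frac{\theta^{\ell-1}}{2m},\qquad\lambda_{\ell+1}=\frac{\lambda_\ell\rho_\ell}5 .$$

Define the cost as a maximum of $n$ layers:

$$f(x)=\max\Big\{\max_{1\le\ell<n}\lambda_\ell\big(\Gamma(x-z_\ell)-\rho_\ell\big),\ \lambda_n\Gamma(x-z_n)\Big\}.$$

All $z_\ell$ lie in $\mathcal X$, and $\|z_n-z_\ell\|\le2\theta^\ell=4m\theta\rho_\ell<\rho_\ell$. So $f\ge0$ on $\mathcal X$, with equality only at $z_n$.

If layer $\ell<n$ is active at $x$, then $G:=\Gamma(x-z_\ell)\ge\rho_\ell$. Each active piece $v_i$ of that layer satisfies

$$\langle v_i,x-z_n\rangle\ge(1-4m\theta)G,\qquad\|x-z_n\|\le m(1+4\theta)G.$$

These pieces obey the acute angle condition, as do the active pieces of the last layer. The condition passes to convex combinations, so $f\in\mathcal F_\phi$.

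The adversary plays in stages. In stage $\ell$, the letters $j_1,\dots,j_{\ell-1}$ are fixed. Given a query $x$, let $i$ attain $\Gamma(x-z_{\ell-1})$. By (3), for all continuations with $j_\ell\ne i$, layer $\ell$ has the same value at $x$ and has the subgradient $\lambda_\ell v_i$. That value is at least $\lambda_\ell\rho_\ell$, while deeper layers are at most $4\lambda_{\ell+1}<\lambda_\ell\rho_\ell$. All these continuations therefore share a subgradient at $x$. The adversary returns it and *charges* the letter $i$.

After round $t$, define the *slack* of a letter as $2+t/k$, minus its charges in the current stage, minus the charges of the fixed letters in their own stages. The $k$ slacks start stage $\ell$ at a common value $s_\ell$, with $s_1=2$, and their sum is constant during the stage. End the stage as soon as a slack falls below $1$, and fix the letter with the largest slack.

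A slack drops by less than $1$ per round, so it never becomes negative. Every continuation thus respects the running budget. Moreover,

$$s_{\ell+1}-1\ge\frac k{k-1}(s_\ell-1),$$

and a completed stage $\ell$ lasts more than $s_\ell-1\ge(k/(k-1))^{\ell-1}$ rounds.

After $T$ rounds, the current stage therefore satisfies $\ell<n$ and $\ell\le2+k\log T$. Two continuations with different $j_\ell$ have minimizers at distance at least $\theta^{\ell-1}-4\theta^\ell\ge\theta^{\ell-1}/2$. For one of them, the error is at least $(\theta/4)\,T^{-k\log(1/\theta)}$. ∎

### B. Lipschitz Costs

**Theorem 6.** *In the setting of Theorem 4, let $d\ge q$. For every deterministic method and every $T$, there is an instance with $K_T\le pT$ in which every uncorrupted iterate has gap at least $1/q$.*

*Proof.* Define $\Gamma$ using $q+1$ unit vectors with pairwise inner products $-1/q$, and give standard answers. Some $v_j$ is returned at most $T/(q+1)\le pT$ times. Take $f(x)=\max_{i\ne j}\langle v_i,x\rangle$. The corrupted rounds are exactly those with answer $v_j$. In all other rounds $f(x_t)=\Gamma(x_t)\ge0$, while $f(v_j)=-1/q$. ∎

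## V. CONCLUSIONS

Under the acute angle condition with a unique minimizer, an adversarially timed corruption costs $k=1+\min\{d,\lfloor\sec\phi\rfloor\}$ iterates, up to an arbitrarily small excess. The breakdown point under a total budget is $1/(k+1)$. Under a running budget, linear convergence is possible below $1/k$, and this is sharp for deterministic methods when $\sec\phi>k-1$. These limits are step functions of the angle, in contrast to the continuous threshold of NSM.

We have not determined the running-budget threshold when $\sec\phi=k-1$, or for randomized methods. Algorithm 1 maintains a growing population and computes a fixed point in each round. Whether a polynomial-time method attains the same coefficient remains open.
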